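\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathcal{R}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\nf}[1]{{#1}{\downarrow}}
\newcommand{\cv}{\rightsquigarrow}
\newcommand{\lstep}[1]{\mathrel{{}_{#1}{\leftarrow}}}

\begin{document}
\title{Confluence of Left-Linear Systems by Critical Pair Analysis Modulo a
Terminating Subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Critical Pair Analysis Modulo a Terminating Subsystem}
\institute{}
\maketitle

\begin{abstract}
We strengthen the hot-decreasingness theorem of Hirokawa, Nagele, van Oostrom
and Oyamaguchi for left-linear term rewrite systems. There, the multistep that
closes an outer--inner critical pair must start at the inner reduct. We show
that this reduct may first be rewritten by a terminating and confluent
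subsystem, provided the closing multisteps are parallel or, more generally, no
redex \emph{bridges} two of their nested redexes. The resulting criterion
strictly contains hot-decreasingness, uses only ordinary critical pairs, and
needs no relative termination. It also yields commutation of two left-linear
systems that share the subsystem. A linear counterexample shows that the
restrictions kept for bridges cannot be dropped.

\keywords{Term rewriting \and Confluence \and Commutation \and Decreasing
diagrams.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

We prove a confluence criterion for first-order left-linear term rewrite systems
(TRSs) that strictly extends the hot-decreasingness theorem of Hirokawa, Nagele,
van Oostrom and Oyamaguchi~\cite[Theorem~2]{HNOO19}. That theorem splits a TRS
into a terminating subsystem $\CC$ and further rules, which carry labels.
Consider a critical peak $s\leftarrow t\to u$ whose step to $s$ is at the root
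and whose step to $u$ is strictly below it. If the root rule has label $\alpha$,
the peak has to be closed as
\[ s \leftrightarrow^*_{<\alpha}\cdot\Leftarrow_\alpha u , \]
where the conversion uses $\CC$ and rules below $\alpha$, and
$\Leftarrow_\alpha$ is a multistep. So $\CC$ is available next to $s$, but not
next to $u$. If the root rule is in $\CC$, then $s$ and $u$ have to be
$\CC$-convertible and $u$ has to be a $\CC$-reduct of $t$. In
Section~\ref{sec:main} we relax these two requirements to
\[ s \leftrightarrow^*_{<\alpha}\cdot\Leftarrow_\alpha v\leftrightarrow^*_\CC u
   \qquad\text{and}\qquad s\leftrightarrow^*_\CC u , \]
where $v$ must be smaller than $t$ in a reduction order if $t\to u$ is a
$\CC$-step. The relaxed shapes are allowed whenever the closing multisteps are
parallel. For nested multisteps they are allowed unless a redex can
\emph{bridge} two nested redexes; for the labels involved in such a bridge we
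keep the earlier restrictions or weaker ones. The theorem is proved for
commutation of two systems sharing $\CC$, which confirms in that setting an
expectation stated in~\cite{HNOO19}. In Section~\ref{sec:limits} we separate the
criterion from earlier ones and show that its side conditions are needed.

The proofs in~\cite{Huet80,vO97,HNOO19} proceed by induction on the amount of
overlap in a peak. That measure fails here, since the $\CC$-steps between $u$
and $v$ may duplicate overlaps and create new ones. Instead, we move each
multistep to the $\CC$-normal form of its source, and measure multisteps by
their \emph{targets}. A $\CC$-step that lies inside no redex of a multistep and
overlaps none of them decreases the target, however many redexes it copies. The
idea of measuring a parallel step by its contracta is due to Oyamaguchi and
Ohta~\cite{OO97}, and that of rewriting normal forms of a subsystem is familiar
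from March\'e's normalised rewriting~\cite{Marche96}. In the presence of bridges
we adapt the overlap argument of~\cite{vO97,HNOO19}.

Most stronger criteria for left-linear systems enlarge the set of peaks to be
checked. They use parallel critical pairs~\cite{ZFM15} or simultaneous
ones~\cite{Okui98,Felg15}, the latter recently formalised and extended to
commutation~\cite{KM25,Thie26}. Shintani and Hirokawa~\cite{SH24} combine
parallel critical pairs with a confluent subsystem, and we borrow their use of
two labellings. Terminating subsystems are also exploited by Aoto and
Toyama~\cite{AT12}, when the other rules are reversible, and by Liu, Dershowitz
and Jouannaud~\cite{LDJ14}, when the other rules are rank non-increasing. We need
neither assumption, nor relative termination as in~\cite{HM11}. We do not claim
to subsume these results. We do exhibit a three-rule system that satisfies our
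criterion, but to which neither theorem of~\cite{HNOO19}, Okui's criterion, rule
labelling, nor the compositional criteria of~\cite{SH24} apply directly.

For standard notions of rewriting we refer to~\cite{BN98,Terese03}. All TRSs
below are left-linear. Left-hand sides are not variables, right-hand sides have
no extra variables, and rules are taken up to renaming.

\section{Preliminaries on decreasingness and multisteps}
\label{sec:prelims}

We state the version of decreasing diagrams that we use, and describe one
operation on multisteps that underlies all later constructions.

\subsubsection{Decreasingness}

Relations $\to^1$ and $\to^2$ \emph{commute} if
$(\leftarrow^1)^*\cdot(\to^2)^*\subseteq(\to^2)^*\cdot(\leftarrow^1)^*$.
Equivalently, the right-hand side contains $({\leftarrow^1}\cup{\to^2})^*$.

\begin{theorem}[\textnormal{\cite{vO08}; see also \cite[Theorem~4.1]{SH24}}]
\label{thm:dd}
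Let $\to^1$ and $\to^2$ be the unions of families $(\to^1_\alpha)$ and
$(\to^2_\beta)$ indexed by ordinals. Let $\rightarrowtail_\gamma$ be the
reflexive transitive closure of the union of all $\leftarrow^1_\delta$ and
$\to^2_\delta$ with $\delta<\gamma$. Then $\to^1$ and $\to^2$ commute if, for
all $\alpha$ and $\beta$,
\[ {\leftarrow^1_\alpha\cdot\to^2_\beta}\;\subseteq\;
 {\rightarrowtail_\alpha\cdot\to^2_\beta\cdot\rightarrowtail_{\max(\alpha,\beta)}
 \cdot\leftarrow^1_\alpha\cdot\rightarrowtail_\beta}. \]
\end{theorem}

A \emph{reduction order} $\succ$ is a well-founded order on terms that is closed
under contexts and substitutions. With $\rhd$ the proper superterm relation, the
order ${\sqsupset}=({\succ}\cup{\rhd})^+$ is well-founded too. The \emph{size}
of a term is its number of function symbol occurrences.

\subsubsection{Multisteps}

A \emph{redex} $\phi$ in $t$ consists of a position $p$, its \emph{root}, and a
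rule $\ell\to r$ such that $t|_p$ is an instance of $\ell$. Its \emph{pattern}
is the set of positions $pq$ with $q$ a function position of $\ell$. Contracting
it yields $t^\phi$. Two redexes \emph{overlap} if their patterns intersect, that
is, if the root of one lies in the pattern of the other. They then form, in
context, an instance of a \emph{critical peak}. By left-linearity, the source of
that peak is a linear term whose function positions correspond to the union of
the two patterns. A critical peak is an \emph{overlay} if both steps are at the
root, and \emph{outer--inner} otherwise.

A \emph{multistep} $\Phi:t\Rightarrow s$ is a set of pairwise non-overlapping
redexes in $t$, with $s$ the result of contracting all of them from the inside
out. It is \emph{parallel} if no root lies above another. Multisteps
$\Phi_0:t_0\Rightarrow s_0$ and $\Phi_x:\tau(x)\Rightarrow\tau'(x)$, for all
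variables $x$, have a \emph{composite} $t_0\tau\Rightarrow s_0\tau'$. It is
obtained by placing $\Phi_x$ at every occurrence of $x$.

Conversely, let $\Phi:t\Rightarrow s$ and $t|_q=\hat t\tau$, with $\hat t$
linear and not a variable. Suppose that each pattern of $\Phi$ is contained in,
or disjoint from, the set of positions occupied by the function symbols of
$\hat t$. Then $\Phi$ is composed of multisteps $t[z]_q\Rightarrow s_0$ with $z$
fresh, $\hat t\Rightarrow\hat s$, and $\tau(x)\Rightarrow\tau'(x)$. Hence
$s=s_0\{z\mapsto\hat s\tau'\}$. We may \emph{exchange} the middle component for
any $\Theta:\hat v\Rightarrow\hat w$, obtaining
\[ t[\hat v\tau]_q\Rightarrow s_0\{z\mapsto\hat w\tau'\}. \]
We use three instances of this.
\begin{description}
\item[(E1)] Let $\phi\in\Phi$. Take for $\hat t$ its left-hand side and for
$\Theta$ the empty multistep from its right-hand side. This gives the residual
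$\Phi/\phi:t^\phi\Rightarrow s$.
\item[(E2)] Let $\chi$ be a redex overlapping no redex of $\Phi$. The same choice
gives $\Phi/\chi:t^\chi\Rightarrow s'$. If no redex of $\Phi$ is rooted above
$\chi$, then $z$ occurs exactly once in $s_0$, so $s\to s'$ by the rule of
$\chi$.
\item[(E3)] Let the root of a redex $\psi$ lie in the pattern of $\phi\in\Phi$,
and let $\psi$ overlap no other redex of $\Phi$. Let
$\hat s\leftarrow\hat t\to\hat u$ be the critical peak of $\phi$ and $\psi$, so
that $t^\psi=t[\hat u\tau]_q$. Exchange gives
$\Phi':t[\hat v\tau]_q\Rightarrow s'$. Any preorder that is closed under
contexts and substitutions and relates $\hat s$ to $\hat w$ also relates $s$ to
$s'$.
\end{description}
In each case the result is parallel if $\Phi$ and $\Theta$ are. In (E1) and
(E2), if no redex of $\Phi$ is rooted strictly above the contracted one, every
redex of the residual sits on the same subterm as the redex it descends from.

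The \emph{weight} $|\Phi|$ is $0$ if $t$ is a variable. If $\Phi$ has no redex
at the root, it is the sum of the weights in the arguments. If $\Phi$ is the
composite of a root step $\ell\to r$ with multisteps $\Phi_x$, it is
$1+\sum_x\max(1,|r|_x)\cdot|\Phi_x|$, where $x$ ranges over the variables of
$\ell$ and $|r|_x$ counts the occurrences of $x$ in $r$. Thus
$|\Phi/\phi|<|\Phi|$ for every $\phi\in\Phi$.

\section{Confluence by decreasingness modulo a subsystem}
\label{sec:main}

We treat two TRSs $\RR$ and $\SS$, writing $\RR$-steps to the left and
$\SS$-steps to the right. Confluence is the case $\RR=\SS$.

\begin{definition}
A \emph{layering} of $\RR$ and $\SS$ consists of
\begin{itemize}
\item a confluent TRS $\CC\subseteq\RR\cap\SS$ and a reduction order $\succ$
containing its rules;
\item partitions of $\RR-\CC$ into \emph{levels} $\RR_\alpha$ and of $\SS-\CC$
into levels $\SS_\beta$, indexed by positive ordinals, with each level declared
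either \emph{flat} or \emph{nested}.
\end{itemize}
We put $\RR_0=\SS_0=\CC$, and call the indices \emph{labels}. A multistep of a
level is \emph{admissible} if it is parallel or the level is nested.
\end{definition}

We write $\sim$ for $\leftrightarrow^*_\CC$ and $\nf{t}$ for the $\CC$-normal
form of $t$. \emph{Normal} always refers to $\CC$. Admissible multisteps of
$\RR_\alpha$ and $\SS_\beta$ are written $s\Leftarrow_\alpha t$ and
$t\Rightarrow_\beta u$. For $\alpha,\beta,\gamma>0$ we define
\begin{align*}
{\cv_\gamma}&=\Bigl(\,\bigcup_{\delta<\gamma}
 ({\lstep{\RR_\delta}}\cup{\to_{\SS_\delta}})\Bigr)^*,\\
{\bowtie_{\alpha\beta}}&={\cv_\alpha\cdot\Rightarrow_\beta\cdot
 \cv_{\max(\alpha,\beta)}\cdot\Leftarrow_\alpha\cdot\cv_\beta}.
\end{align*}
The preorder $\cv_\gamma$ contains $\sim$ and is closed under contexts and
substitutions. If both systems and their levels coincide, it is just
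convertibility by rules with labels below $\gamma$. Exchanging the roles of
$\RR$ and $\SS$ reverses these relations and turns each statement into its
\emph{mirror image}.

\begin{definition}
A set of rules $\mathcal B$ \emph{bridges} a level $\mathcal L$ if $\mathcal L$
is nested and some term contains a $\mathcal B$-redex $\psi$ and two
non-overlapping $\mathcal L$-redexes $\phi,\phi'$ such that the root of $\psi$
lies in the pattern of $\phi$, and the root of $\phi'$ lies in the pattern of
$\psi$. Levels $\RR_\alpha$ and $\SS_\beta$ are \emph{entangled} if one of them
bridges the other.
\end{definition}

For instance, in $f(g(a))$ a redex with left-hand side $g(a)$ bridges redexes
with left-hand sides $f(g(x))$ and $a$. Flat levels are never bridged.

\begin{definition}
\label{def:main}
A layering is \emph{decreasing modulo $\CC$} if the following conditions and
their mirror images hold for all critical peaks
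$s\lstep{\RR_\alpha}t\to_{\SS_\beta}u$ with $\alpha>0$.
\begin{description}
\item[(D1)] If $\beta>0$ and the peak is an overlay, then
$s\bowtie_{\alpha\beta}u$.
\item[(D2)] If the $\RR$-step is at the root, and $\beta=0$ or the $\SS$-step is
strictly below the root, then $s\cv_\alpha\cdot\Leftarrow_\alpha v\sim u$ for
some $v$. Here we require
\begin{itemize}
\item[\textup{(a)}] $t\succ v$ if $\beta=0$;
\item[\textup{(b)}] $v=u$ if $\beta>0$ and $\RR_\alpha$, $\SS_\beta$ are
entangled.
\end{itemize}
\item[(D3)] If $\beta=0$ and the $\RR$-step is strictly below the root, then
$s\sim u$. Here we require
\begin{itemize}
\item[\textup{(c)}] $t\succeq s$ if $\CC$ bridges $\RR_\alpha$.
\end{itemize}
\end{description}
\end{definition}

\begin{theorem}
\label{thm:main}
Two left-linear TRSs commute if they have a layering that is decreasing modulo
its subsystem $\CC$. In particular, a left-linear TRS is confluent if it has
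such a layering with itself.
\end{theorem}

We first derive some special cases and give examples; the proof follows them.

Recall from~\cite{HNOO19} that hot-labelling assigns to the rules outside a
terminating subsystem $\CC$ labels from a well-founded order. A multistep
containing such rules is labelled by the set of its maximal labels, and these
sets are compared as multisets. A $\CC$-multistep is labelled by its source.
Sources are ordered by $\to_\CC^+$ and lie below all sets. A TRS is
\emph{hot-decreasing} if all its critical peaks are decreasing and every
outer--inner one is closed in the following shape: a conversion from the outer
reduct with labels below that of the outer step, met by one multistep from the
inner reduct with at most that label.

\begin{proposition}
\label{prop:hot}
Every left-linear hot-decreasing TRS satisfies the hypothesis of
Theorem~\ref{thm:main}.
\end{proposition}
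\begin{proof}
Take $\SS=\RR$, the given $\CC$, and ${\succ}={\to_\CC^+}$. The critical peaks
of $\CC$ have terms as labels, so their diagrams use $\CC$ only. Hence $\CC$ is
itself hot-decreasing, and confluent by~\cite[Theorem~2]{HNOO19}. Give a rule
outside $\CC$ the label $1+\rho$, where $\rho$ is the ordinal rank of its old
label, and declare all levels nested. A multistep with labels at most $\alpha$
splits into a multistep of level $\alpha$ followed by steps with smaller labels.
This yields (D1), and also (D2) with $v=u$ for outer--inner peaks.

For an overlay with $\beta=0$, the decreasing diagram has the form
$s\cv_\alpha\cdot\Leftarrow_\alpha v\sim u$, where all steps between $v$ and $u$
have sources below $t$. Since $t\succ u$, also $t\succ v$. In (D3) the outer
step has label $t$. So the prescribed shape consists of $\CC$-steps, and the
source $s$ of its multistep satisfies $t\succeq s$. \qed
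\end{proof}

With flat levels, clauses (b) and (c) are void. A single flat level gives
parallel closedness modulo a terminating subsystem. We write
$\rightrightarrows$ for a parallel step.

\begin{corollary}
\label{cor:parallel}
Let $\RR$ be left-linear and let $\CC\subseteq\RR$ be terminating. Then $\RR$ is
confluent if every critical peak $s\leftarrow t\to u$ with $t\to s$ at the root
satisfies:
\begin{enumerate}
\item if the rule of $t\to s$ is not in $\CC$, then
$u\to_\CC^*\cdot\rightrightarrows_\RR\cdot\leftrightarrow_\CC^*s$;
\item if it is in $\CC$, and $t\to u$ is a $\CC$-step or strictly below the
root, then $s$ and $u$ are $\CC$-joinable.
\end{enumerate}
For finite $\RR$ and a given terminating $\CC$ these conditions are decidable.
\end{corollary}
\begin{proof}
By~2 and~\cite{KB70}, $\CC$ is confluent. Take $\SS=\RR$,
${\succ}={\to_\CC^+}$, and the single flat level $\RR-\CC$. The $\CC$-redexes of
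the parallel step in~1 can be moved into the conversion. So~1 gives (D1) and
(D2), and~2 gives (D3).

Condition~2 is decided by normalising. By Lemma~\ref{lem:transport} below, if
the conditions hold, then they hold with the parallel step in~1 starting at
$\nf{u}$. There are finitely many such steps, and $\sim$ is decidable. \qed
\end{proof}

The extremes $\CC=\varnothing$ and $\CC=\RR$ are Huet's parallel closedness
theorem~\cite{Huet80} and the left-linear case of the Knuth--Bendix
criterion~\cite{KB70}.

\begin{remark}
Using different levels on the two sides is useful even for confluence. Take
$\CC=\varnothing$ and the nested levels $\RR_2=\SS_1=\RR$. Then (D1) is satisfied
by $s\to^*\cdot\Leftarrow u$. So Theorem~\ref{thm:main} also contains
\emph{almost} development closedness~\cite{vO97}.
\end{remark}

\begin{example}
\label{exa:main}
Let $\RR$ consist of
\[\begin{array}{r@{\;}l@{\qquad}r@{\;}l}
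\rho_1:&(x+y)\cdot z\to x\cdot z+y\cdot z &
\rho_2:&f(x+y)\to f(x)+f(y)\\
\rho_3:&f((x\cdot y)\cdot z)\to f((x\cdot z)\cdot f(y\cdot z)).
\end{array}\]
The rule $\rho_3$ is duplicating and non-terminating. The subsystem
$\CC=\{\rho_1,\rho_2\}$ terminates, by a path order with $+$ least. Up to
symmetry, and apart from overlays of a rule with itself, the only critical peak
is $s\lstep{\rho_3}t\to_{\rho_1}u$ with
\begin{gather*}
t=f(((x+x')\cdot y)\cdot z),\\
s=f(((x+x')\cdot z)\cdot f(y\cdot z)),\qquad
u=f((x\cdot y+x'\cdot y)\cdot z).
\end{gather*}
It is closed by
\begin{align*}
u&\to_\CC^* f((x\cdot y)\cdot z)+f((x'\cdot y)\cdot z)\\
 &\rightrightarrows f((x\cdot z)\cdot f(y\cdot z))+f((x'\cdot z)\cdot f(y\cdot z))
 \sim s .
\end{align*}
So $\RR$ is confluent by Corollary~\ref{cor:parallel}.
\end{example}

\begin{example}
Add $\rho_4:h(x)\cdot y\to(x+h(x))\cdot y$ to this system, and take flat levels
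$\{\rho_4\}$ and $\{\rho_3\}$ with labels $1$ and $2$. The new critical peak has
source $f((h(x)\cdot y)\cdot z)$ and is closed by
\begin{align*}
f((h(x)\cdot z)\cdot f(y\cdot z))
&\to_{\rho_4}\cdot\sim
 f((x\cdot z)\cdot f(y\cdot z))+f((h(x)\cdot z)\cdot f(y\cdot z))\\
&\Leftarrow_2 f((x\cdot y)\cdot z)+f((h(x)\cdot y)\cdot z)\\
&\sim f(((x+h(x))\cdot y)\cdot z).
\end{align*}
This is (D2), so the extended system is confluent. Here $\CC$ is used on the
inner side although neither rule of the peak belongs to it.
\end{example}

For the rest of this section, fix a layering that is decreasing modulo $\CC$.
Each lemma also holds in its mirror image. The first two show that a multistep
can be moved to the normal form of its source.

Let $N$ be a set of normal terms. A multistep $\Phi:t\Rightarrow s$ is
\emph{based in $N$} if $t|_p\in N$ for the root $p$ of each of its redexes. Its
\emph{measure} is $m(\Phi)=(s,|\Phi|)$. Measures are compared by the
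lexicographic product of $\sqsupset$ and $>$.

\begin{lemma}
\label{lem:based}
Let $\Phi:t\Rightarrow s$ be admissible and based in $N$. Then there is an
admissible $\Phi':\nf{t}\Rightarrow s'$ of the same level that is based in $N$
and satisfies $s\to_\CC^*s'$ and $m(\Phi')\le m(\Phi)$.
\end{lemma}
\begin{proof}
We use induction on $m(\Phi)$. If $t$ is normal, take $\Phi'=\Phi$. Otherwise
let $\chi$ be a $\CC$-redex in $t$. As the terms in $N$ are normal, no redex of
$\Phi$ is rooted at or above the root of $\chi$.

Suppose $\chi$ overlaps no redex of $\Phi$. By (E2),
$\Phi/\chi:t^\chi\Rightarrow s_1$ is based in $N$ and $s\to_\CC s_1$. Its
measure is smaller, and the induction hypothesis applies.

Otherwise choose an outermost $\phi\in\Phi$ among those overlapping $\chi$. No
redex of $\Phi$ is rooted strictly above $\phi$, as its root would also lie in
the pattern of $\chi$. So $\Phi/\phi:t^\phi\Rightarrow s$ is based in $N$. It
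has the same target as $\Phi$ and smaller weight. By (D3),
$t^\phi\sim t^\chi\sim t$, so $\nf{t^\phi}=\nf{t}$ and the induction hypothesis
applies again. \qed
\end{proof}

\begin{lemma}[Transport]
\label{lem:transport}
If $s\Leftarrow_\alpha t$, then $s\cv_\alpha\cdot\Leftarrow_\alpha\nf{t}$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the multistep. We use induction on $(t,|\Phi|)$, ordered by the
lexicographic product of $\sqsupset$ and $>$, and may assume that $t$ is not
normal.

Suppose $\Phi$ has no redex at the root of $t=f(t_1,\dots,t_n)$. Applying the
induction hypothesis to the arguments gives
$s\cv_\alpha\cdot\Leftarrow_\alpha f(\nf{t_1},\dots,\nf{t_n})$, by a multistep
based in the set of all normal terms. We conclude by Lemma~\ref{lem:based}.

Now let $\phi\in\Phi$ be at the root. Then $t=\ell\tau$, and $\Phi$ is the
composite of $\phi$ with multisteps $\Phi_x$ from $\tau(x)$, for the variables
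$x$ of $\ell$. Suppose some $\tau(x)$ is not normal. Transport each $\Phi_x$ to
$\nf{\tau(x)}$ by the induction hypothesis, choosing the empty multistep if
$\Phi_x$ is empty. Composing with $\phi$ gives
$s\cv_\alpha\cdot\Leftarrow_\alpha t'$ with $t\to_\CC^+t'$, and the induction
hypothesis applies to $t'$.

If all $\tau(x)$ are normal, some $\CC$-redex $\chi$ is rooted in the pattern of
$\phi$. There are two cases.
\begin{itemize}
\item $\chi$ overlaps another $\phi'\in\Phi$. Then the root of $\phi'$ lies in
the pattern of $\chi$, strictly below the root of $\chi$. As $\Phi$ is not
parallel, $\RR_\alpha$ is nested, so $\CC$ bridges it. By (D3) and (c),
$t\sim t^{\phi'}$ and $t\succeq t^{\phi'}$. Since $|\Phi/\phi'|<|\Phi|$, the
induction hypothesis applies to $\Phi/\phi'$.
\item $\chi$ overlaps only $\phi$. By (D2), (a) and (E3) we obtain
$s\cv_\alpha\cdot\Leftarrow_\alpha v$ with $v\sim t$ and $t\succ v$. The
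induction hypothesis applies to $v$. \qed
\end{itemize}
\end{proof}

Fix $\alpha,\beta>0$. A \emph{peak} now means a pair of admissible multisteps
$\Phi$ and $\Psi$ witnessing $s\Leftarrow_\alpha t\Rightarrow_\beta u$. It is
\emph{closed} if $s\bowtie_{\alpha\beta}u$. A peak with an empty multistep is
closed by its other multistep. We will use tacitly that
${\cv_\alpha\cdot\bowtie_{\alpha\beta}\cdot\cv_\beta}\subseteq
{\bowtie_{\alpha\beta}}$.

\begin{lemma}
\label{lem:structural}
\begin{enumerate}
\item Let $(\Phi_0,\Psi_0)$ be a closed peak from $t_0$, and let
$(\Phi_x,\Psi_x)$ be closed peaks from the terms $\tau(x)$. If $\RR_\alpha$ is
flat, assume that $\Phi_0$ is empty or all $\Phi_x$ are, and likewise for
$\SS_\beta$ and $\Psi$. Then the composite peak from $t_0\tau$ is closed.
\item Let $(\Phi,\Psi)$ be a peak from a non-variable term $t$. Suppose no redex
at the root of $t$, in either multistep, overlaps a redex of the other that is
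rooted strictly below it. Then $t=t_0\tau$ for a linear non-variable $t_0$, and
the peak is the composite of the root redexes on $t_0$ with peaks from the terms
$\tau(x)$. It is closed if these latter peaks are.
\end{enumerate}
\end{lemma}
\begin{proof}
For~1, close every component that has an empty multistep by its other multistep.
Then the $\alpha$-multistep of each closing is empty whenever the
$\alpha$-multistep of its peak is, and likewise for $\beta$. Compose the
closings, part by part, along the five parts of $\bowtie_{\alpha\beta}$. The
three conversions compose by closure under contexts and substitutions. The two
composite multisteps are admissible by the assumption on flat levels.

For~2, take $t_0=f(x_1,\dots,x_n)$ if there is no redex at the root, the
left-hand side if exactly one of $\Phi,\Psi$ has one, and the source of the
overlay if both have one. All other redexes lie within the terms $\tau(x)$. The
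peak from $t_0$ is closed, trivially or by (D1). A parallel multistep with a
redex at the root has no other redex, so~1 applies. \qed
\end{proof}

The next lemma is where $\CC$ gets used on the inner side. Its outer induction
is on the size of a normal source. Its inner induction handles the arbitrarily
large sources that arise on the way.

\begin{lemma}
\label{lem:free}
If $\RR_\alpha$ and $\SS_\beta$ are not entangled, every peak from a normal term
is closed.
\end{lemma}
\begin{proof}
Every peak $(\Phi,\Psi)$ has the following property and its mirror image.
\begin{itemize}
\item[$(*)$] If the root of $\psi\in\Psi$ lies in the pattern of $\phi\in\Phi$,
then $\psi$ overlaps no other redex of $\Phi$.
\end{itemize}
Indeed, another such redex would be rooted in the pattern of $\psi$, and hence
below the root of $\phi$. Then $\RR_\alpha$ would be nested and bridged by
$\SS_\beta$.

We use induction on the size $n$ of the normal source. Let $N$ be the set of
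normal terms of size less than $n$, so that all peaks from terms in $N$ are
closed.

\smallskip\noindent
\emph{Claim.} If $s\Leftarrow_\alpha t_1\sim t_2\Rightarrow_\beta u$ by
multisteps $\Phi$ and $\Psi$, and $\Psi$ is based in $N$, then
$s\bowtie_{\alpha\beta}u$.

\smallskip
We prove the claim by induction on $m(\Psi)$, for all $\Phi$ at once. Apply
Lemma~\ref{lem:transport} to $\Phi$ and Lemma~\ref{lem:based} to $\Psi$. This
keeps $\Psi$ based in $N$ and does not increase its measure. So we may assume
that $t_1$ and $t_2$ are the same normal term $t$. If $t$ is a variable, there
is nothing to prove. If $\Psi$ has a redex at the root, then $t\in N$ and we are
done. Assume it has none.

Suppose no root redex of $\Phi$ overlaps a redex of $\Psi$. Decompose the peak
by Lemma~\ref{lem:structural}(2). Then $u=t_0\tau'$ with
$\Psi_x:\tau(x)\Rightarrow\tau'(x)$. Each $\Psi_x$ is based in $N$, and its
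target is a proper subterm of $u$. The inner induction hypothesis closes all
component peaks, and hence the peak.

Otherwise let $\phi\in\Phi$ be at the root, and choose an outermost
$\psi\in\Psi$ among those overlapping $\phi$. No redex of $\Psi$ is rooted
strictly above $\psi$, so $\Psi/\psi$ is based in $N$. By $(*)$, we can apply
(E3) to the closing that (D2) provides for $\phi$ and $\psi$. This yields
\[ s\cv_\alpha s'\Leftarrow_\alpha v\sim t^\psi\Rightarrow_\beta u , \]
where the last multistep is $\Psi/\psi$. As $m(\Psi/\psi)<m(\Psi)$, we get
$s'\bowtie_{\alpha\beta}u$. This proves the claim.

\smallskip
Now consider a peak $(\Phi,\Psi)$ from a normal term of size $n$. If one of the
multisteps has no redex at the root, it is based in $N$, and the claim or its
mirror image applies. If both have one, then by $(*)$ and its mirror image these
two redexes overlap only each other. We conclude by
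Lemma~\ref{lem:structural}(2), since the terms $\tau(x)$ are in $N$. \qed
\end{proof}

For entangled levels, clause (b) makes the classical measure available.

\begin{lemma}
\label{lem:entangled}
If $\RR_\alpha$ and $\SS_\beta$ are entangled, every peak is closed.
\end{lemma}
\begin{proof}
Let $(\Phi,\Psi)$ be a peak from $t$. Call a position \emph{shared} if it lies
in a pattern of $\Phi$ and in a pattern of $\Psi$. We use lexicographic
induction on the number of shared positions and the size of $t$. The case of a
variable is trivial. If any two overlapping redexes have the same root, we
conclude by Lemma~\ref{lem:structural}(2) and the induction hypothesis.

Otherwise choose overlapping redexes with distinct roots such that the lower
root $p$ has maximal length. By symmetry, let $\psi\in\Psi$ be rooted at $p$ and
$\phi\in\Phi$ strictly above $p$.

Suppose both multisteps have a redex rooted at the same position $p'$ strictly
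below $p$. Then neither is parallel, so both levels are nested. No redex of
$\Phi$ or $\Psi$ rooted strictly above $p'$ has $p'$ in its pattern. Hence the
peak is the composite of peaks from $t[z]_{p'}$ and $t|_{p'}$, with $z$ fresh.
Both have smaller sources and no more shared positions. We conclude by the
induction hypothesis and Lemma~\ref{lem:structural}(1).

In the remaining case, by the choice of $p$, no redex rooted strictly below $p$
overlaps a redex of the other multistep. In particular, $\psi$ overlaps only
$\phi$. Let $\hat s\leftarrow\hat t\to\hat u$ be their critical peak, with
instantiating substitution $\tau$. By (D2) and (b) it is closed using a
multistep $\Theta$ from $\hat u$. So (E3) gives
\[ s\cv_\alpha s'\Leftarrow_\alpha t^\psi\Rightarrow_\beta u \]
by multisteps $\Phi'$ and $\Psi/\psi$. It remains to show that this peak has
fewer shared positions.

Consider first a position that is not at or below $p$. If it lies in a pattern
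of $\Psi/\psi$, it lay in one of $\Psi$. If it lies in a pattern of $\Phi'$, it
lay in one of $\Phi$, because the function positions of $\hat u$ outside the
contractum of $\psi$ belong to the pattern of $\phi$. So no such position becomes
shared.

At or below $p$, the patterns of $\Psi/\psi$ belong to copies of redexes of
$\Psi$ that were rooted strictly below $p$. These overlap neither $\phi$ nor
$\psi$, so they lie within the terms $\tau(x)$. Within a copy of $\tau(x)$, the
multistep $\Phi'$ consists of the redexes that $\Phi$ had there, and these do
not overlap them. So no position at or below $p$ is shared any more, whereas $p$
was. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For normal terms $a,b$ and $\alpha,\beta>0$, put $a\to^1_\alpha b$ if
$b\sim\cdot\Leftarrow_\alpha a$, and $a\to^2_\beta b$ if
$a\Rightarrow_\beta\cdot\sim b$. Let $\rightarrowtail_\gamma$ be as in
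Theorem~\ref{thm:dd}. We first show by induction on $\gamma$ that
\begin{equation}
\label{eq:project}
s\cv_\gamma u\quad\text{implies}\quad\nf{s}\rightarrowtail_\gamma\nf{u}.
\end{equation}
It suffices to consider a single step. A $\CC$-step does not change the normal
form. If $s\lstep{\RR_\alpha}u$ with $0<\alpha<\gamma$, then
$s\cv_\alpha s'\Leftarrow_\alpha\nf{u}$ by Lemma~\ref{lem:transport}. The
induction hypothesis gives
$\nf{s}\rightarrowtail_\alpha\nf{s'}\leftarrow^1_\alpha\nf{u}$. The case of an
$\SS$-step is the mirror image.

Let $b\leftarrow^1_\alpha a\to^2_\beta c$. As $a$ is normal,
Lemmas~\ref{lem:free} and~\ref{lem:entangled} give $b\bowtie_{\alpha\beta}c$.
Apply Lemma~\ref{lem:transport} to both multisteps of this closing. Then they
start at normal terms, and the additional conversions are absorbed by the middle
part $\cv_{\max(\alpha,\beta)}$. By~\eqref{eq:project},
\[ b\rightarrowtail_\alpha\cdot\to^2_\beta\cdot
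 \rightarrowtail_{\max(\alpha,\beta)}\cdot\leftarrow^1_\alpha\cdot
 \rightarrowtail_\beta c . \]
So $\to^1$ and $\to^2$ commute by Theorem~\ref{thm:dd}.

Finally, let $t\to_\RR^*s$ and $t\to_\SS^*u$. Then $s\cv_\gamma u$ for some
$\gamma$. By~\eqref{eq:project} and commutation, there is a $w$ with
$\nf{s}\,(\to^2)^*\,w$ and $\nf{u}\,(\to^1)^*\,w$. Since
$\CC\subseteq\RR\cap\SS$, this gives $s\to_\SS^*w$ and $u\to_\RR^*w$. \qed
\end{proof}

\section{Comparison and limits}
\label{sec:limits}

We return to Example~\ref{exa:main} to show that the gain is strict. Given two
labellings $\lambda,\mu$ of all rules by ordinals, label backward steps by
$\lambda$ and forward steps by $\mu$. Call a peak with labels $\alpha,\beta$
\emph{$(\lambda,\mu)$-decreasing} if it can be closed in the shape
$\bowtie_{\alpha\beta}$, where the two multisteps may now be arbitrary ones with
labels at most $\beta$ and $\alpha$, respectively.

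\begin{proposition}
\label{prop:separate}
Let $\RR$ and $s\leftarrow t\to u$ be as in Example~\ref{exa:main}.
\begin{enumerate}
\item $\RR$ is not hot-decreasing, and $s\to^*\cdot\Leftarrow u$ does not hold.
\item No confluent proper subsystem of $\RR$ makes $s$ and $u$ convertible.
\item There are no labellings $\lambda,\mu$ for which the peak is both
$(\lambda,\mu)$-decreasing and $(\mu,\lambda)$-decreasing.
\end{enumerate}
\end{proposition}
\begin{proof}
Call a term \emph{deep} if a product occurs inside the right argument of a
product. A $\rho_1$- or $\rho_2$-step changes neither whether a term contains a
product nor whether it is deep. The target of a $\rho_3$-step is deep. Since $s$
is deep and $u$ is not, we have:
\begin{itemize}
\item[(i)] every conversion from $s$ to $u$ contains a backward $\rho_3$-step.
\end{itemize}
Moreover, $u$ contains no instance of either side of $\rho_2$ or $\rho_3$, so:
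\begin{itemize}
\item[(ii)] every step from or to $u$ uses $\rho_1$.
\end{itemize}

For~1, a multistep from $u$ contains no $\rho_3$-redex. By (i), this excludes
$s\to^*\cdot\Leftarrow u$. It also excludes hot-decreasingness. The
non-terminating rule $\rho_3$ cannot be in the terminating subsystem, so it
cannot occur in the conversion below its own label.

For~2, by (i) and (ii) the subsystem would be $\{\rho_1,\rho_3\}$. There $u$
reduces to the irreducible term $f((x\cdot y)\cdot z+(x'\cdot y)\cdot z)$. This
term is not deep, whereas all reducts of $s$ are.

For~3, assume by symmetry that $\lambda(\rho_1)\ge\mu(\rho_1)$. Put
$\alpha=\lambda(\rho_3)$ and $\beta=\mu(\rho_1)$, and consider the five parts of
a $(\lambda,\mu)$-decreasing closing. A $\rho_1$-step in either direction has
label at least $\beta$, so the fifth part is empty by (ii). The fourth part thus
starts at $u$ and has no $\rho_3$-redex. The step given by (i) cannot be in the
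first two parts either. So it is in the third, which forces $\alpha<\beta$. But
then the third and fourth parts contain no $\rho_1$-step, and are empty by (ii).
This is a contradiction. \qed
\end{proof}

Items~1 and Proposition~\ref{prop:hot} show that Theorem~\ref{thm:main} strictly
extends hot-decreasingness. The peak is also a parallel and a simultaneous
critical peak. Hence item~1 excludes Okui's criterion~\cite{Okui98}, and item~3
excludes rule labelling of parallel steps or multisteps~\cite{ZFM15,Felg15}.
By item~2, the only confluent critical-pair-closing system is $\RR$ itself. Its
duplicating rule $\rho_3$ does not terminate, so~\cite[Theorem~3]{HNOO19} does
not apply.

The three compositional criteria of~\cite{SH24} fail for every confluent proper
subsystem $\DD$. The first needs $s\leftrightarrow^*_\DD u$, which item~2
excludes. The second needs the peak to be decreasing, which item~3 excludes,
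unless both its rules are in $\DD$, which item~2 excludes. The third needs
termination of a system containing $t\to s$, but $s$ is an instance of $t$.
These statements concern direct applications of the criteria, not applications
after transforming the system.

We turn to the side conditions of Definition~\ref{def:main}. Clause (a) is
plainly needed: for $\RR=\{a\to b,\ a\to c\}$ and $\CC=\{a\to c\}$, the overlay
would otherwise be closed by $b\leftarrow a\sim c$. The other two clauses mark a
real difference between parallel steps and multisteps.

\begin{proposition}
\label{prop:sharp}
Theorem~\ref{thm:main} becomes false if clause \textup{(b)} is deleted, and also
if clause \textup{(c)} is deleted. This is so even for confluence of finite
linear TRSs.
\end{proposition}
\begin{proof}
Consider the following rules, where $i\in\{1,2\}$:
\[\begin{array}{l@{\qquad}l@{\qquad}l}
\theta_1: f(g(x))\to x & \theta_2: a_0\to a_i & \theta_3: a_i\to b_i\\
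\theta_4: a_i\to f(g(b_i)) & \theta_5: g(f(x))\to x &
\theta_6: g(b_i)\to g(a_i)\\
\theta_7: g(a_i)\to g(a_0).
\end{array}\]
The term $a_0$ reduces to the irreducible terms $b_1$ and $b_2$, so the system is
not confluent. The rules $\theta_5,\theta_6,\theta_7$ form a terminating and
orthogonal system. The two overlaps between $\theta_1$ and $\theta_5$ have equal
reducts, and these are $\theta_5$-reducts of their sources. Apart from overlays
of a rule with itself, the other critical peaks are as follows, with the outer
rule listed first.
\[\begin{array}{l@{\quad}l@{\quad}l}
\text{rules}&\text{source}&\text{closing}\\\hline
\theta_2,\theta_2 & a_0 &
 a_1\to f(g(b_1))\leftrightarrow^*_{\theta_6,\theta_7}f(g(b_2))\leftarrow a_2\\
\theta_3,\theta_4 & a_i & b_i\lstep{\theta_1}f(g(b_i))\\
\theta_1,\theta_6 & f(g(b_i)) & b_i\Leftarrow f(g(a_i))
 \text{ by }\theta_1,\theta_3\\
\theta_1,\theta_7 & f(g(a_i)) & a_i\Leftarrow f(g(a_0))
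 \text{ by }\theta_1,\theta_2\\
\theta_7,\theta_3 & g(a_i) & g(a_0)\lstep{\theta_7}g(a_i)\lstep{\theta_6}g(b_i)\\
\theta_7,\theta_4 & g(a_i) &
 g(a_0)\lstep{\theta_7}g(a_i)\lstep{\theta_6}g(b_i)\lstep{\theta_5}g(f(g(b_i)))
\end{array}\]
Let $\SS=\RR$ have the same levels as $\RR$, and let ${\succ}={\to_\CC^+}$.

First take $\CC=\{\theta_5,\theta_6,\theta_7\}$ and the single nested level
$\{\theta_1,\dots,\theta_4\}$. The first two rows satisfy (D1), and the next two
satisfy (D2) with $v=u$. The last two satisfy (D3) except for (c).

Next take $\CC=\{\theta_5,\theta_6\}$, the flat level $\{\theta_7\}$ with label
$1$, and the nested level $\{\theta_1,\dots,\theta_4\}$ with label $2$. The first
four rows are as before. The last two satisfy (D2) with $v=g(a_i)$, except for
(b). \qed
\end{proof}

Finally, termination of $\CC$ cannot be traded for the condition
of~\cite[Theorem~3]{HNOO19}, namely that $\CC$ is confluent and its duplicating
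rules are relatively terminating.

\begin{example}
Let $\CC$ be the linear TRS
\[ a\to p(a,a),\quad p(a,a)\to b,\quad p(b,b)\to b,\quad p(c,x)\to x,\quad
 p(x,c)\to x , \]
and let $\RR=\CC\cup\{a\to c\}$. Replacing the first two rules by $a\to b$ gives
a terminating and confluent system with the same convertibility, whose steps are
$\CC$-reductions. So $\CC$ is confluent. The overlay at $a$ is closed by
$p(a,a)\rightrightarrows p(c,c)\to_\CC c$. The two overlaps below $p(a,a)$ are
closed by $p(c,a)\to_\CC^*b$ and $p(a,c)\to_\CC^*b$. Thus conditions~1 and~2 of
Corollary~\ref{cor:parallel} hold. Yet $a$ reduces to both $b$ and $c$, which are
irreducible.
\end{example}

\section{Conclusion and future work}
\label{sec:conclusion}

In hot-decreasingness the terminating subsystem can be used on both sides of a
closing multistep, as long as no bridge occurs and clause (a) is respected.
Without a restriction on bridges this is false. Our restriction applies to whole
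levels, and we do not know whether it can be confined to the individual peaks
that take part in a bridge. Our commutation result needs the terminating
subsystem to be shared, and we have not treated higher-order systems. The
criterion has not been implemented. Corollary~\ref{cor:parallel} is a natural
starting point for that, since once $\CC$ is chosen it needs no bound on the
length of closing sequences.

\end{document}
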